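# Minimax-Regret Portfolio Optimization over Large Engine Libraries

Claude

*Autonomous unpublished manuscript*

## Highlights

- Approximate minimax regret over any polytope of mixes of $M$ risk engines within essentially $1+\sqrt M$, in polynomial time.
- Replace the extreme points of the polytope by about one stress mix per inequality, chosen without solving any portfolio problem.
- Show that the square root is optimal, up to a factor of order $\sqrt{\log M}$, for methods based on single-mix solves.
- Rule out the factor $M^{1/3-\varepsilon}$ for all polynomial-time methods, under the randomized Exponential Time Hypothesis.

## Abstract

An audit of $M$ tail-risk engines leaves a polytope of admissible engine mixes. Fan (2026) minimizes worst-case Expected Shortfall regret over this polytope by listing its extreme points, and asks for a method that scales. We give a polynomial-time rule whose worst-case regret is at most $1+\sqrt{(1+\varepsilon)M}$ times the optimum. The rule maximizes a determinant over a relaxation of the second moments of the polytope, and then conditions the solution on each defining inequality. The argument applies to objectives that are affine in a parameter ranging over a $d$-dimensional polytope. There it replaces the factor $d+1$ of the classical midpoint argument by essentially $1+\sqrt{d+1}$. Moments of order $2k$ give the factor $5\sqrt{1+d/k}$.

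A polynomial loss is necessary. Any method making polynomially many single-mix solves loses $\Omega(\sqrt{M/\log M})$. Under the randomized Exponential Time Hypothesis, no polynomial-time method attains $M^{1/3-\varepsilon}$, even for explicitly given single-scenario engines.

**Keywords:** minimax regret, Expected Shortfall, polyhedral ambiguity, optimal design, approximation algorithms

## 1. Introduction

A risk desk with three engines can inspect every extreme mix that survives validation. A desk with three hundred cannot. Different estimation windows, factor models and tail parameters quickly produce a library of that size, and the admissible mixes may then have exponentially many extreme points. The desk needs a short list of mixes such that protection against the list gives protection against all admissible mixes. This paper constructs such a list and proves limits on what any efficient alternative can achieve.

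Fan (2026) audits relative Expected Shortfall (ES) differences and interpolates between a validated mix and worst-case admissible regret. That paper observes that regret is convex in the mix, so linear programming duality does not remove the inner maximization. It enumerates extreme points for at most four engines and leaves larger libraries open.

*Minimax regret without symmetry.* The difficulty belongs to minimax regret in general. Exact solution is NP-hard even for linear programs with interval costs (Averbakh and Lebedev, 2005). For intervals, optimizing at the midpoint loses a factor of two (Kasperski and Zieliński, 2006). That argument depends on central symmetry. On a general $d$-dimensional polytope it gives only $d+1$, and audited sets of mixes need not be symmetric. We know of no earlier polynomial-time guarantee of order $o(d)$ for general polytopes.

*Optimal design without extreme points.* An affine function on a $d$-dimensional set is controlled, up to a factor $\sqrt{d+1}$, by its values on the support of an optimal experimental design (Kiefer and Wolfowitz, 1960). Computing that design amounts to finding a minimum-volume enclosing ellipsoid, which is NP-hard for a polytope given by inequalities (see Mittal and Hanasusanto, 2022). We show that regret requires control of *nonnegative* affine functions only. For those functions, a tractable relaxation of the design can be converted into admissible mixes with no loss in the square-root factor.

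### 1.1. Contributions

1. *A square-root approximation.* If the admissible set has $N$ inequalities, at most $N+1$ computable stress mixes give the factor $1+\sqrt{(1+\varepsilon)M}$. The same list serves every feasible set, every anchor and every interpolation weight (Theorem 3.2).
2. *A hierarchy.* At most $(N+1)^{2k-1}$ stress mixes give the factor $5\sqrt{1+M/k}$ (Theorem 3.2).
3. *A nearly matching lower bound.* A method making $K$ single-mix solves loses $\Omega(\sqrt{M/\log K})$, whatever its other computation (Theorem 4.1).
4. *Polynomial hardness for explicit engines.* The factor $M^{1/3-\varepsilon}$ is unattainable in polynomial time under the randomized Exponential Time Hypothesis (Theorem 4.2). This also rules out a general, efficiently constructible linear reformulation, even one accurate only to a constant factor.

For algorithms that inspect explicit engine data, the best exponent therefore lies between $1/3$ and $1/2$. We do not close that gap.

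### 1.2. Positioning

Table I compares the guarantees. Exact reductions of polyhedral regret problems retain all generators of the polytope (Becker et al., 2026). The closest inapproximability results that we know for minimax-regret linear programming concern interval costs and constants slightly above one (arXiv:2612.24935).

**Table I.** Minimax regret over tractable convex decision sets.

| Ambiguity set | Method | Factor |
|---|---|---|
| Listed extreme points | Linear program (Mastin et al., 2015; Fan, 2026) | $1$, in time polynomial in the list |
| Box | Midpoint (Kasperski and Zieliński, 2006) | $2$ |
| General polytope | Midpoint argument (Remark 2.1) | $d+1$ |
| General polytope, given by inequalities | This paper | $1+\sqrt{(1+\varepsilon)(d+1)}$ |

*Core neighbor.* Mittal and Hanasusanto (2022) use products of inequalities to construct enclosing ellipsoids. Our lowest-level determinant program is essentially the moment form of their approximation. The contribution here is the extraction of admissible mixes from it, together with their domination and regret guarantees.

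The other ingredients have the following origins. Product relaxations are due to Sherali and Adams (1990). Reweighting a relaxed distribution is a known rounding device (Barak et al., 2014), and Hadjiyiannis et al. (2011) extract scenarios from dual solutions of decision-rule programs. Dominating sets appear in two-stage robust optimization (Ben-Tal et al., 2020). Polynomial lifts of John's theorem appear in Barvinok (2014), and Lattimore et al. (2020) use optimal design to control misspecification.

Theorem 4.1 uses a hidden random set, as in Goemans et al. (2009). Theorem 4.2 draws on agreement testing (Raz and Safra, 1997; Dinur and Manurangsi, 2018), quotient-polynomial encodings (Ben-Sasson and Sudan, 2008), and path counting in the spirit of Faudree and Simonovits (1983). Regret requires more than a gap in optimal values, because one hidden portfolio must be nearly optimal for every mix. Lemma 4.1 supplies the uniqueness property needed for this.

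## 2. Problem setting and the stress rule

### 2.1. Engines and admissible mixes

Let $\mathcal X$ be a nonempty rational polytope of long-only portfolios. Let $f_1,\dots,f_M$ be ES functions of finite scenario models with rational data. For $q$ in the simplex $\Delta_M$, put

$$
f_q=\sum_m q_mf_m,\qquad r_q(x)=f_q(x)-\min_{y\in\mathcal X}f_q(y).
$$

The admissible set $\mathcal Q\subseteq\Delta_M$ is given as

$$
\mathcal Q=\pi(P),\qquad P=\{z:a_i(z)\ge0,\ i=1,\dots,N\}. \tag{2.1}
$$

Here $\pi$ and the $a_i$ are rational affine maps, and $P$ is nonempty and bounded. Write $d=\dim\mathcal Q\le M-1$.

The audit set of Fan (2026) has this form. Let $A$ contain the engine risks of $J$ audit portfolios, let $\widehat\theta$ contain their validation estimates, and let $\tau$ be the permitted width. A mix is admissible if, for some scalar $\ell$,

$$
0\le(Aq-\widehat\theta)_j-\ell\le\tau,\qquad j=1,\dots,J. \tag{2.2}
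$$

After eliminating the equation $\sum_mq_m=1$, we have $N=M+2J$.

### 2.2. Hybrid objective

Fix a rational anchor $q^{\rm a}\in\mathcal Q$ and a rational $\lambda\in[0,1]$. For nonempty compact $S\subseteq\mathcal Q$, define

$$
\mathcal R_S(x)=\max_{q\in S}r_q(x),\qquad
H^S_\lambda(x)=(1-\lambda)r_{q^{\rm a}}(x)+\lambda\mathcal R_S(x).
$$

Write $\mathcal R=\mathcal R_{\mathcal Q}$, $H_\lambda=H^{\mathcal Q}_\lambda$ and $V_\lambda=\min_{\mathcal X}H_\lambda$. Pure minimax regret is the case $\lambda=1$.

The *stress rule* for a finite set $S$ returns a minimizer $\widehat x$ of $H^S_\lambda$. By the representation of Rockafellar and Uryasev (2002), it requires $|S|+2$ linear programs. There is one for each mix in $S$, one for the anchor, and one for the final portfolio.

### 2.3. Dominating sets

**Definition 2.1 (Domination).** A finite set $S\subseteq\mathcal Q$ is *$\kappa$-dominating* if every affine function $g$ that is nonnegative on $\mathcal Q$ satisfies $\max_{\mathcal Q}g\le\kappa\max_Sg$.

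Taking $g=1$ shows that $\kappa\ge1$.

**Lemma 2.1 (From domination to regret).** *If $S$ is $\kappa$-dominating, then*

$$
\mathcal R(x)\le\kappa\,[\mathcal R_S(x)+\mathcal R(y)]\qquad\text{for all }x,y\in\mathcal X. \tag{2.3}
$$

*Consequently, the stress rule satisfies $H_\lambda(\widehat x)\le2\kappa V_\lambda$.*

*Proof.* The function

$$
g(q)=f_q(x)-f_q(y)+\mathcal R(y)=r_q(x)-r_q(y)+\mathcal R(y)
$$

is affine. On $\mathcal Q$ it satisfies $0\le r_q(x)\le g(q)\le r_q(x)+\mathcal R(y)$. Definition 2.1 gives (2.3).

Let $y$ minimize $H_\lambda$. Then $H^S_\lambda(\widehat x)\le H_\lambda^S(y)\le V_\lambda$ and $\lambda\mathcal R(y)\le V_\lambda$. Hence

$$
H_\lambda(\widehat x)\le\kappa H^S_\lambda(\widehat x)+\kappa\lambda\mathcal R(y)\le2\kappa V_\lambda.\qquad\square
$$

**Remark 2.1 (The midpoint argument).** The center of a symmetric set is $2$-dominating. The centroid of any $d$-dimensional convex body is $(d+1)$-dominating. A portfolio that is optimal at that single point has $\mathcal R_S=0$, so (2.3) recovers the classical factors $2$ and $d+1$.

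## 3. Certificates and computation

We first turn relaxed moments into admissible mixes. We then choose the moments so that these mixes dominate $\mathcal Q$.

### 3.1. Relaxed moments and stress mixes

Put $a_0=1$. For a tuple $I$ with entries in $\{0,\dots,N\}$, let $a_I$ be the product of the corresponding $a_i$.

**Definition 3.1 (Relaxed expectations).** For an integer $k\ge1$, let $\mathcal L_k$ be the set of linear functionals $L$ on polynomials in $z$ of degree at most $2k$ such that

$$
L(1)=1,\qquad L(a_I)\ge0\quad\text{for all }I\in\{0,\dots,N\}^{2k}.
$$

Evaluation at a point of $P$ belongs to $\mathcal L_k$. A general member need not come from a probability measure.

By the affine Farkas lemma, every affine function that is nonnegative on $P$ is a nonnegative combination of $a_0,\dots,a_N$. Thus $L$ is nonnegative on any product of at most $2k$ such functions.

It follows that $\mathcal L_k$ is bounded. Indeed, suppose that $|z_j|\le B$ on $P$, with $B\ge1$. Write $z_j/B$ as the difference of the nonnegative functions $(1\pm z_j/B)/2$, whose sum is one. Expanding a monomial in this way bounds its value under $L$ by $B^{2k}$ in absolute value.

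**Definition 3.2 (Stress mixes).** For $I\in\{0,\dots,N\}^{2k-1}$ with $L(a_I)>0$, set

$$
z_I=\frac{L(a_Iz)}{L(a_I)}.
$$

Let $S(L)$ be the set of the points $\pi(z_I)$.

For $k=1$, there is at most one stress mix for each inequality, and one for the relaxed mean. Below, a function of $q$ is regarded as a function of $z$ through $\pi$.

**Lemma 3.1 (Conditioning).** *For $L\in\mathcal L_k$, the set $S(L)$ is a nonempty subset of $\mathcal Q$. If $g$ is affine, $g\ge0$ on $\mathcal Q$ and $g\le1$ on $S(L)$, then*

$$
1\ge L(g)\ge L(g^2)\ge\dots\ge L(g^{2k}).
$$

*Proof.* The tuple $I=(0,\dots,0)$ shows that $S(L)$ is nonempty. If $L(a_I)>0$, then every affine $h$ satisfies

$$
L(a_Ih)=L(a_I)\,h(z_I).
$$

Taking $h=a_i$ gives $z_I\in P$. If $L(a_I)=0$, choose $C$ with $C\pm h\ge0$ on $P$. Then $L(a_I(C\pm h))\ge0$, so $L(a_Ih)=0$.

For $0\le j\le2k-1$, Farkas' lemma gives $g^j=\sum_Iw_Ia_I$ with $w_I\ge0$, where tuples are padded with zeros to length $2k-1$. Therefore

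$$
L(g^j)-L(g^{j+1})=\sum_{I:\,L(a_I)>0}w_IL(a_I)\,[1-g(\pi(z_I))]\ge0.\qquad\square
$$

### 3.2. A relaxed optimal design

Choose $d$ coordinates of $q$ that parametrize the affine hull of $\mathcal Q$, and express functions on $\mathcal Q$ in those coordinates. Let $\phi$ list the $D=\binom{d+k}{k}$ monomials of degree at most $k$. Put $\Sigma(L)=L(\phi\phi^\top)$ and consider

$$
\max\{\det\Sigma(L):L\in\mathcal K\},\qquad
\mathcal K=\{L\in\mathcal L_k:\Sigma(L)\succeq0\}. \tag{3.1}
$$

**Lemma 3.2 (Design inequality).** *Fix $k$ and let $\varepsilon\in(0,1]$. In time polynomial in the encoding length of (2.1) and in $\log(1/\varepsilon)$, one can compute a rational $L\in\mathcal L_k$ such that*

$$
\psi(q)^2\le(1+\varepsilon)D\,L(\psi^2) \tag{3.2}
$$

*for all $q\in\mathcal Q$ and all polynomials $\psi$ of degree at most $k$.*

*Proof.* *Step 1 (near-optimality suffices).* The optimum in (3.1) is positive. To see this, take a $d$-simplex in $\mathcal Q$ and average over the points whose barycentric coordinates are multiples of $1/k$, lifted to $P$. No nonzero polynomial of degree at most $k$ vanishes on this grid.

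Suppose that $L\in\mathcal K$ attains at least $e^{-\varepsilon^2/8}$ times the optimum. Fix $q=\pi(z)$ with $z\in P$, and put $\ell=\phi(q)^\top\Sigma(L)^{-1}\phi(q)$. For $u>0$, the functional $L_u=(L+u\,\mathrm{ev}_z)/(1+u)$ belongs to $\mathcal K$, where $\mathrm{ev}_z$ is evaluation at $z$. Moreover,

$$
\frac{\det\Sigma(L_u)}{\det\Sigma(L)}=\frac{1+u\ell}{(1+u)^D}.
$$

If $\ell>(1+\varepsilon)D$, take $u=\varepsilon/((1+\varepsilon)D)$. The logarithm of the ratio then exceeds

$$
\log(1+\varepsilon)-\frac{\varepsilon}{1+\varepsilon}
=\int_0^\varepsilon\frac{y}{(1+y)^2}\,dy\ge\frac{\varepsilon^2}{8},
$$

a contradiction. Hence $\ell\le(1+\varepsilon)D$. Cauchy–Schwarz gives $\psi(q)^2\le\ell\,L(\psi^2)$, which proves (3.2).

*Step 2 (computation).* The polytope $\mathcal L_k$ has $(N+1)^{O(k)}$ variables and constraints. Linear programming finds its affine hull and a relative interior point. Mix that point, with a sufficiently small weight of polynomial encoding length, into the grid functional. This gives a ball of radius $2^{-\mathrm{poly}}$ in $\mathcal K$, relative to the affine hull.

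Run the central-cut ellipsoid method in that hull (Grötschel et al., 1988, Theorem 3.2.1). At each center, cut with a violated inequality of $\mathcal L_k$ if there is one. Otherwise, if $\Sigma$ is not positive definite, cut with a vector witnessing this. In the remaining case, record the center and cut with the gradient of $\log\det\Sigma$.

Let $L^*$ solve (3.1), and put $\eta=\varepsilon^2/(16D)$. The function $(\det\Sigma)^{1/D}$ is concave and nonnegative on $\mathcal K$. Every point of $(1-\eta)L^*+\eta\mathcal K$ therefore attains at least $(1-\eta)^D\ge e^{-\varepsilon^2/8}$ times the optimum. No cut removes such a point until a recorded center meets this target. The set of these points contains a ball of radius $\eta2^{-\mathrm{poly}}$, so the target is met in polynomially many steps. Recorded centers are exactly feasible. $\square$

### 3.3. Approximation guarantee

**Theorem 3.1 (Computable dominating sets).** *For $L$ as in Lemma 3.2, the set $S(L)$ has at most $(N+1)^{2k-1}$ points and is $\kappa$-dominating with*

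$$
\kappa=\left(\frac{1+\sqrt{(1+\varepsilon)D}}2\right)^{1/k}.
$$

*Proof.* By scaling, it suffices to consider an affine $g$ with $g\ge0$ on $\mathcal Q$ and $g\le1$ on $S(L)$. Put $\psi=2g^k-1$. Lemma 3.1 gives

$$
L(\psi^2)=1-4\,[L(g^k)-L(g^{2k})]\le1.
$$

By (3.2), $2g(q)^k-1\le\sqrt{(1+\varepsilon)D}$ for every $q\in\mathcal Q$. $\square$

**Theorem 3.2 (Square-root approximation).** *For $\varepsilon\in(0,1]$, one can compute in polynomial time, from (2.1) alone, at most $N+1$ admissible mixes whose stress rule satisfies*

$$
H_\lambda(\widehat x)\le\Bigl(1+\sqrt{(1+\varepsilon)(d+1)}\Bigr)V_\lambda
\le\Bigl(1+\sqrt{(1+\varepsilon)M}\Bigr)V_\lambda .
$$

*For each fixed $k$, one can compute in polynomial time at most $(N+1)^{2k-1}$ admissible mixes whose stress rule satisfies*

$$
H_\lambda(\widehat x)\le5\sqrt{1+d/k}\;V_\lambda .
$$

*Proof.* Combine Theorem 3.1 with Lemma 2.1. For $k=1$ we have $D=d+1$. For general $k$, take $\varepsilon=1$ and use $D\le(e(1+d/k))^k$. Then

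$$
2\kappa\le2(2D)^{1/(2k)}\le2\sqrt{2e(1+d/k)}\le5\sqrt{1+d/k}.\qquad\square
$$

The guarantee has no additive term. If some portfolio is optimal for every admissible mix and $\lambda>0$, the rule finds such a portfolio.

**Remark 3.1 (Scope).** The proof uses only that the objective is affine in $q$. It does not use $\mathcal Q\subseteq\Delta_M$. The same factors are therefore attainable whenever the finite-scenario regret problem is tractable. Examples are linear programs with polyhedral cost uncertainty, and randomized minimax regret for polynomially solvable combinatorial problems (Mastin et al., 2015, Theorem 1).

### 3.4. True Expected Shortfall regret

Let $f_0$ be the true ES function and $r_0$ its regret. Let $\mathcal Q$ be the audit set of Fan (2026) at tolerance $\delta$. Theorem 2.4 and Lemma 3.3 of that paper give two facts on its validation event, which has probability at least $1-\beta$:

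- $\mathcal Q$ contains every mix $q$ with $\max_{\mathcal X}(f_q-f_0)-\min_{\mathcal X}(f_q-f_0)\le\delta$.
- Every $q\in\mathcal Q$ satisfies $|r_q-r_0|\le\Gamma_T$, where $\Gamma_T$ is that paper's error budget.

**Corollary 3.3 (Statistical guarantees).** *Let $S$ be $\kappa$-dominating. On the validation event, the stress rule satisfies*

$$
r_0(\widehat x)\le H^S_\lambda(\widehat x)+\Gamma_T\le V_\lambda+\Gamma_T.
$$

*If some mix meets the condition in the first fact and $\lambda>0$, then also*

$$
r_0(\widehat x)\le\delta+2\kappa V_\lambda/\lambda .
$$

*Proof.* Both $r_{q^{\rm a}}$ and $\mathcal R_S$ are at least $r_0-\Gamma_T$, which gives the first claim. For the second, the stated mix $q$ is admissible and satisfies $r_0\le r_q+\delta$. Finally, $\lambda r_q(\widehat x)\le H_\lambda(\widehat x)\le2\kappa V_\lambda$. $\square$

The first bound holds for any nonempty list, so the original certificate is retained. The second uses domination and contains no covering radius for the audit portfolios.

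## 4. Limits of approximation

Both constructions below use single-scenario engines, for which ES is the negative of the portfolio return. Both use sets of the form

$$
\mathcal Q=\{q\in\Delta_M:c_j^\top q\le1,\ j=1,\dots,J\},\qquad c_j\ge0.
$$

Every such set arises from an audit. Put $c_0=0$ and add assets $j=0,\dots,J$ with loss $1+\tau c_{jm}$ under engine $m$. Audit these assets on a sample in which their returns coincide. Then (2.2) defines exactly $\mathcal Q$. Take the feasible set to be the convex hull of the original portfolios and the added assets. All original assets below have nonnegative returns, so the added assets are dominated and can be ignored.

### 4.1. Methods based on single-mix solves

A *single-mix solve* takes $q\in\Delta_M$ and returns a minimizer of $f_q$, together with its $M$ engine risks. The stress rule can be run with polynomially many such solves. One applies the ellipsoid method to the dual of its finite minimax problem, as in Mastin et al. (2015).

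**Theorem 4.1 (Optimality of the square root).** *Let $K\ge1$, $\omega=\lceil\log(6K)\rceil$ and $M\ge100\omega$. Consider a randomized algorithm that knows $\mathcal Q$ and $\mathcal X$, and accesses the engines through at most $K$ single-mix solves. There is an instance, with $\mathcal Q$ defined by $2M$ inequalities, on which its output satisfies*

$$
H_\lambda(x)\ge\frac\lambda{20}\sqrt{\frac M\omega}\;V_\lambda
$$

*with probability at least $1/3$.*

*Proof.* Put $\sigma=\lceil\sqrt{M\omega}\rceil$ and $\mathcal Q=\{q\in\Delta_M:q_m\le1/\sigma\text{ for all }m\}$. Let $\mathcal X$ be the simplex on $M+2$ assets. Asset $j\le M$ returns $2\sigma/M+\omega\mathbf 1\{j=m\}$ under engine $m$.

A fair coin chooses one of the last two assets to be *hidden*. It returns $\mathbf 1\{m\in U\}$, where $U$ is a uniformly random set of $\sigma$ engines. The remaining asset returns zero.

For a fixed $q$, the best of the first $M$ assets earns $2\sigma/M+\omega\|q\|_\infty$. The hidden asset earns $q(U)=\sum_{m\in U}q_m$. Sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4). Since $e^y\le1+2y$ on $[0,1]$,

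$$
\mathbb E\,e^{q(U)/\|q\|_\infty}\le\Bigl(1+\frac2{M\|q\|_\infty}\Bigr)^\sigma\le e^{2\sigma/(M\|q\|_\infty)}.
$$

The hidden asset is therefore optimal at $q$ with probability at most $e^{-\omega}$.

Let the solver return the optimal asset of lowest index. Fix the algorithm's random seed, and run it with both of the last two assets returning zero. Its queries and output are now independent of $U$ and the coin. With probability at least $5/6$, the random instance gives the same answers. With probability at least $1/2$, this fixed output has weight at most $1/2$ on the hidden asset. Both events hold with probability at least $1/3$.

On $\mathcal Q$, every asset other than the hidden one earns at most

$$
\eta=2\sigma/M+\omega/\sigma\le5\sqrt{\omega/M}\le1/2.
$$

The hidden asset thus has regret at most $\eta$ throughout $\mathcal Q$, so $V_\lambda\le\eta$. On the two events above, the output has regret at least $(1-\eta)/2\ge1/4$ at $q=\mathbf 1_U/\sigma$. Averaging over the seed and the instance completes the proof. $\square$

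### 4.2. Explicitly given engines

The *randomized Exponential Time Hypothesis* states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$.

**Theorem 4.2 (Polynomial inapproximability).** *Assume this hypothesis, and fix $\lambda\in(0,1]$ and $\varepsilon>0$. No randomized polynomial-time algorithm returns, on every instance and with probability at least $2/3$, a portfolio satisfying*

$$
H_\lambda(x)\le M^{1/3-\varepsilon}V_\lambda .
$$

*This holds even when every engine has one scenario and $\mathcal Q$ is a product of simplices.*

We use two published reductions.

- If 3-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{c\nu})$ for every $c>0$, then so can all 3-CNF formulas (Calabro et al., 2008).
- For each $c>0$, a 3-CNF formula can be written, in time $2^{c\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{c\nu}$ 3-CNF formulas on the same variables. In each of them, every variable occurs at most $C(c)$ times (Impagliazzo et al., 2001).

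Call a formula *$C$-simple* if it is a 3-CNF with at most one satisfying assignment and at most $C$ occurrences of each variable. To contradict the hypothesis, it suffices to decide $C$-simple formulas in randomized time $2^{o(\nu)}$ for every fixed $C$.

**Lemma 4.1 (A polytope that concentrates only on the solution).** *Fix $C$ and an integer $s\ge6$, and put $t=\nu^{10s}$. Given a $C$-simple formula on $\nu$ variables, a randomized algorithm running in time $2^{o(\nu)}$ constructs label sets $\Lambda_1,\dots,\Lambda_{2t}$ and a polytope $\mathcal P$. The points of $\mathcal P$ are the families $\mu=(\mu_v)$ of probability distributions on the $\Lambda_v$ that satisfy explicit linear equations.*

*If the formula is satisfiable, there are labels $a_v^*\in\Lambda_v$, called honest, whose point masses form a member $\mu^*$ of $\mathcal P$. All other labels are called dishonest. If it is unsatisfiable, all labels are called dishonest. With probability $1-o(1)$,*

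$$
\sum_{u=1}^t\ \max_{a\in\Lambda_u\text{ dishonest}}\mu_u(a)\le3\nu^{20}\qquad\text{for every }\mu\in\mathcal P. \tag{4.1}
$$

An empty maximum is zero. The proof is in Appendix A.

*Proof of Theorem 4.2.* Apply Lemma 4.1 with $s\ge\max\{6,1/\varepsilon\}$, and let $\nu$ be large. If $\mathcal P$ is empty, report that the formula is unsatisfiable.

*Step 1 (short words for labels).* Number each label set from $1$, and let $\Lambda\le e^{\nu-2}$ be the largest size. For $a\le\Lambda$, draw independent uniform words $w(a)\in[t]^t$. Let $\operatorname{agr}(w,y)$ count the positions where two words agree.

For fixed $y$, we have $\mathbb E e^{\operatorname{agr}(w(a),y)}=(1+(e-1)/t)^t\le e^2$. Hence

$$
\mathbb E\exp\sum_a[\operatorname{agr}(w(a),y)-\nu]_+\le(1+e^{2-\nu})^\Lambda\le e.
$$

Markov's inequality and a union bound give, with probability at least $1-et^{-t}$,

$$
\sum_a[\operatorname{agr}(w(a),y)-\nu]_+\le2t\log t\qquad\text{for all }y\in[t]^t. \tag{4.2}
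$$

*Step 2 (the portfolio problem).* Create an asset for each pair $(v,a)$ with $a\in\Lambda_v$. The feasible portfolios are $x_{v,a}=\mu_v(a)/(2t)$ with $\mu\in\mathcal P$.

There are $M=t^3$ engines, indexed by $(u,i,h)\in[t]^3$. Under engine $(u,i,h)$, asset $(v,a)$ returns $2t\,\mathbf 1\{v=u,\ w(a)_i=h\}$. Let

$$
\mathcal Q=\Bigl\{q\in\Delta_M:\ \sum_hq_{uih}\le t^{-2}\text{ for all }u,i\Bigr\},
$$

with any anchor in $\mathcal Q$. All these inequalities are tight, so $\mathcal Q$ is a product of simplices. Its extreme points correspond to lists of words $y_1,\dots,y_t\in[t]^t$. At such a point, portfolio $\mu$ earns

$$
\frac1{t^2}\sum_{u=1}^t\sum_a\mu_u(a)\operatorname{agr}(w(a),y_u). \tag{4.3}
$$

By (4.1) and (4.2), dishonest labels contribute at most

$$
\frac{\nu+6\nu^{20}\log t}{t}\le\eta:=\frac{\nu^{21}}t .
$$

*Step 3 (reading the output).* Suppose that the formula is satisfiable. In (4.3), the portfolio $\mu^*$ earns at least the contribution of the honest labels of any other portfolio. Regret is convex in $q$, so $\mathcal R(\mu^*)\le\eta$ and $V_\lambda\le\eta$. An output $\mu$ with the asserted ratio satisfies

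$$
\lambda\mathcal R(\mu)\le t^{1-3\varepsilon}\eta=\nu^{21-30s\varepsilon}\le\nu^{-9}.
$$

At the extreme point $y_u=w(a_u^*)$, the portfolio $\mu^*$ earns $1$. The output earns at most $\eta+t^{-1}\sum_{u\le t}\mu_u(a^*_u)$. Therefore the computable score

$$
\frac1t\sum_{u=1}^t\max_a\mu_u(a)
$$

is $1-o(1)$.

If the formula is unsatisfiable, (4.1) makes this score $o(1)$ for every feasible $\mu$. The instance has size $2^{o(\nu)}$. A polynomial-time algorithm would thus decide $C$-simple formulas in randomized time $2^{o(\nu)}$, contrary to the hypothesis. $\square$

The hard instances have many more assets than engines. Rescaling all returns brings them within any prescribed return bound without changing the ratio.

## 5. Conclusion

Extreme-point enumeration can be replaced by one determinant program and about one stress mix per inequality. The resulting portfolio is within essentially $1+\sqrt M$ of the optimal hybrid regret and keeps the original statistical certificate. The square root is optimal, up to a logarithmic factor, for methods built on single-mix solves. Under the randomized Exponential Time Hypothesis, every efficient method loses a polynomial factor.

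Two questions remain. One is whether explicit engine data allow an exponent below $1/2$. The other is how the stress rule performs on audits from market data, since the results here are worst-case guarantees.

## Appendix A. Proofs of auxiliary results

We prove Lemma 4.1. Constants may depend on $C$ and $s$, and $\nu$ is sufficiently large. We may assume that every variable occurs in the formula.

### A.1. Encoding the formula

Put

$$
b=\lceil(2C\nu)^{1/s}\rceil,\qquad \Theta=2(3b)^s=O(\nu).
$$

Choose a prime $p$ of size polynomial in $\nu$ with $\sqrt p\ge3bs(2t)^s$. Let $\Omega=\{0,\dots,b-1\}\subset\mathbb F_p$.

*Placing occurrences.* Divide the variables into $b$ groups of size at most $\lceil\nu/b\rceil$. The *type* of a clause is the list of groups of its variables, so there are $O(b^3)$ types. Deal the clauses of each type evenly into $b$ groups. A given variable group then has at most

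$$
C\lceil\nu/b\rceil/b+O(b^3)\le b^{s-2}
$$

occurrences in a given clause group. We can therefore give each occurrence its own cell of $\Omega^s$, with first coordinate its variable group and second coordinate its clause group.

*Equations.* For an array $Y:\Omega^s\to\mathbb F_p$, attach two equations $E_{1,z}=0$ and $E_{2,z}=0$ to each cell $z$.

- If $z$ is unused, $E_{1,z}=Y(z)$. If it is the first occurrence of a variable, $E_{1,z}=Y(z)^2-Y(z)$. Otherwise $E_{1,z}=Y(z)-Y(z')$, where $z'$ is the first occurrence of that variable.
- If $z$ is the first cell of a clause, $E_{2,z}$ is the product of one minus each literal, read from the cells of that clause. Otherwise $E_{2,z}=0$.

Solutions correspond bijectively to satisfying assignments. Each $E_{j,z}$ has degree at most three and involves only cells with the same $j$th coordinate as $z$.

*Polynomial triples.* Let $\mathcal V$ be the space of triples $F=(Y,B_1,B_2)$ of $s$-variate polynomials over $\mathbb F_p$ with the following degree bounds. All individual degrees are below $b$, except that the degree of $B_j$ in variable $j$ is only required to be below $3b$.

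For fixed $j$, write $(c,y)$ for the point with $j$th coordinate $c$ and other coordinates $y$. Let $\ell_h$, $h\in\Omega$, be the Lagrange basis for $\Omega$, and put $Z(c)=\prod_{h\in\Omega}(c-h)$. Say that $F$ *passes at $c$* if, for $j=1,2$ and all $y\in\Omega^{s-1}$,

$$
\sum_{h\in\Omega}\ell_h(c)\,E_{j,(h,y)}[Y(c,\cdot)]=Z(c)\,B_j(c,y). \tag{A.1}
$$

The bracket means that each entry $Y(h,y')$ in the equation is replaced by $Y(c,y')$.

Both sides of (A.1) have degree below $4b$ in $c$. If $F$ passes at $4b$ distinct values, then (A.1) is an identity. Taking $c\in\Omega$ shows that $Y$ restricts to a solution on $\Omega^s$. That solution determines $Y$, and (A.1) then determines $B_1$ and $B_2$. Conversely, a solution gives a triple passing at every $c$, by interpolation and division by $Z$.

Thus a satisfiable $C$-simple formula has exactly one triple $F^*$ that passes at $4b$ or more values. An unsatisfiable formula has none.

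### A.2. Labels and their agreement graph

Draw $c_1,\dots,c_{2t}$ independently and uniformly from $\mathbb F_p$. With probability $1-o(1)$, they are distinct and satisfy the following property.

**(G)** Let $1\le e\le s-2$, and take $\Theta$ tuples $(v_1,\dots,v_e)$ whose $e\Theta$ indices are all distinct. No nonzero $e$-variate polynomial with individual degrees below $3b$ vanishes at all the points $(c_{v_1},\dots,c_{v_e})$.

Indeed, the $\Theta$ points are independent and uniform. The Schwartz–Zippel lemma and a union bound over polynomials and tuples bound the failure probability, for each $e$, by

$$
p^{(3b)^e}\bigl((2t)^s\cdot3bs/p\bigr)^\Theta\le p^{(3b)^e-\Theta/2}\le1/p.
$$

Distinctness fails with probability at most $(2t)^2/p$. Assume both properties from now on.

Let $W_v\subset\mathbb F_p^s$ be the set of points with some coordinate equal to $c_v$. Passing at $c_v$ depends only on the restriction of $F$ to $W_v$. Define $\Lambda_v$ to be the set of restrictions to $W_v$ of triples that pass at $c_v$. The honest label is the restriction of $F^*$.

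The restrictions of all triples form a linear space of dimension at most $9sb^{s-1}$. Hence $\Lambda_v$ can be listed in time $2^{O(\nu^{1-1/s}\log\nu)}=2^{o(\nu)}$.

Labels at $u$ and $v$ *agree* if they coincide on $W_u\cap W_v$.

**Lemma A.1 (Few dishonest agreements).** *Assign one dishonest label to each member of a subset of $[2t]$. The graph joining agreeing labels has at most $2t\nu^{20}$ edges.*

*Proof.* Write $F_v$ for the label at $v$.

*Step 1 (no clique of size $4b$).* Suppose that $U$ is such a clique. Consider one component $g_v$ of the triples, and let its degree bound in the first variable be "below $e_1$". Choose $e_1$ vertices $u\in U$. Interpolation in the first variable gives a polynomial $g$, with the required degrees, that equals $g_u$ on $\{z_1=c_u\}$ for these vertices.

Let $v\in U$ and $j\ne1$. On $\{z_j=c_v\}$, agreement makes $g-g_v$ vanish at $e_1$ values of $z_1$. It therefore vanishes on that whole hyperplane. On $\{z_1=c_v\}$, it now vanishes whenever $z_2=c_u$ with $u\in U$, because $g=g_u=g_v$ there. These are $4b$ values, so it vanishes on that hyperplane too.

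Doing this for each component gives a triple in $\mathcal V$ that restricts to every label in $U$. It passes at $4b$ values, so the formula is satisfiable and the triple is $F^*$. This contradicts dishonesty.

*Step 2 (few disjoint paths).* Let $u\ne v$ be nonadjacent and $2\le\ell\le s-1$. We claim that fewer than $\Theta$ internally disjoint paths of length $\ell$ join them.

Some component of $F_u-F_v$ is nonzero at a point with $z_j=c_u$ and $z_{j'}=c_v$, where $j\ne j'$. Let $\ell-1$ other coordinates vary and freeze the rest at this point. This gives a nonzero polynomial in $\ell-1$ variables.

Given a path with interior vertices $v_1,\dots,v_{\ell-1}$, substitute $c_{v_1},\dots,c_{v_{\ell-1}}$. The resulting point lies in $W_w$ for every vertex $w$ of the path. All labels on the path coincide there, so the polynomial vanishes. Property (G) proves the claim. In particular, nonadjacent vertices have fewer than $\Theta$ common neighbors.

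*Step 3 (induced paths are rare).* Suppose that some nonempty induced subgraph has minimum degree above $\Delta=\nu^{20}$. Consider simple random walk on it. Let $\rho_\ell$ be the maximum, over $u$ and $v$, of the probability that an $\ell$-step walk from $u$ is an induced path ending at $v$. Then $\rho_1\le1/\Delta$.

For $2\le\ell\le s-1$, the endpoints of an induced path are nonadjacent. By Step 2, a maximal family of internally disjoint paths between them has fewer than $s\Theta$ interior vertices in total. Every path of length $\ell$ between those endpoints meets one of these vertices. Subpaths of induced paths are induced, so

$$
\rho_\ell\le s\Theta\sum_{j=1}^{\ell-1}\rho_j\rho_{\ell-j}.
$$

Induction gives $\rho_\ell\le(s^2\Theta)^{\ell-1}\Delta^{-\ell}$. From any starting distribution, an $(s-1)$-step walk is therefore an induced path with probability at most

$$
2t\,(s^2\Theta/\Delta)^{s-1}=O\bigl(\nu^{10s-19(s-1)}\bigr)=o(1). \tag{A.2}
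$$

*Step 4 (induced paths are common).* Let $\mathcal N$ be the neighborhood of a vertex in the subgraph. Call a member of $\mathcal N$ *heavy* if it has at least $|\mathcal N|/(8s)$ neighbors in $\mathcal N$.

There cannot be $16s$ pairwise nonadjacent heavy vertices. By Step 2, their neighborhoods would cover at least $2|\mathcal N|-(16s)^2\Theta>|\mathcal N|$ members of $\mathcal N$. Step 1 and the elementary Ramsey bound $R(m,n)\le m^{n-1}$ now show that there are at most $(4b)^{16s}=O(\nu^{16})$ heavy vertices. Two independent uniform members of $\mathcal N$ are thus equal or adjacent with probability at most $1/(8s)+o(1)$.

Start the walk $v_0,\dots,v_{s-1}$ from the distribution proportional to degree. By reversibility, given $v_j$, the vertices $v_{j-1}$ and $v_{j+1}$ are independent uniform neighbors of $v_j$. The probability that some such pair is equal or adjacent is at most $1/8+o(1)$.

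Next, suppose that $v_0,\dots,v_j$ is an induced path and $i\le j-2$. Then $v_{j+1}$ cannot equal $v_i$. By Step 2, it is adjacent to $v_i$ with conditional probability at most $\Theta/\Delta=o(1)$.

The walk is consequently an induced path with probability at least $7/8-o(1)$, contradicting (A.2). Every nonempty induced subgraph therefore has a vertex of degree at most $\nu^{20}$. Deleting such vertices one at a time proves the lemma. $\square$

### A.3. The polytope

*Proof of Lemma 4.1.* Let $\mathcal P$ consist of the families $(\mu_v)$ such that, for all $u\le t<v$, the restriction to $W_u\cap W_v$ has the same distribution under $\mu_u$ and $\mu_v$. These are $2^{o(\nu)}$ linear equations. The honest point masses satisfy them.

Fix $\mu\in\mathcal P$. For each $u\le t$ that has a dishonest label, choose one of largest probability and call it $a_u$. For each $v>t$, draw $a_v$ from $\mu_v$. By the defining equations, $a_v$ agrees with $a_u$ with probability at least $\mu_u(a_u)$. The expected number of agreeing pairs with $u\le t<v$ is therefore at least $t\sum_u\mu_u(a_u)$.

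By Lemma A.1, at most $2t\nu^{20}$ of these pairs have $a_v$ dishonest. To count the others, note that a component of $a_u-F^*$ is nonzero on some hyperplane $\{z_j=c_u\}$. Fix $j'\ne j$. If $a_u$ agrees with the honest label at $v$, that restriction vanishes identically at $z_{j'}=c_v$. Its degree permits this for fewer than $3b$ values of $v$. Hence

$$
t\sum_u\mu_u(a_u)\le2t\nu^{20}+3bt\le3t\nu^{20},
$$

which is (4.1). $\square$
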